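\documentclass[a4paper,english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{Stability of networks of loss systems in random environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study open Jackson networks without self-loops in which some nodes are loss systems in the sense of Krenzler and Daduna. Such a node has a finite environment of its own, which reacts to the node's service completions and at times blocks the node. A customer who meets a blocked node skips it with probability $s$ and is lost otherwise. We ask which upper bounds on the loads guarantee stability for all environments. For $s>0$ we determine this region, up to its boundary, for every network.

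If no two loss nodes communicate, the critical load of a loss node $j$ is $1-sp_j$, where $p_j$ is the probability that a route starting at $j$ returns to $j$. If two loss nodes communicate, no bound on the loads is sufficient. For suitable routing the latter remains true when $s=0$, so that blocked nodes discard all their arrivals.

Loads above $1-sp_j$ can cause instability in standard models: a server with early failures, and a lost sales inventory with Erlang lead times on a rework loop. If $s=1$ and no loss node lies on a cycle, the queue lengths keep Jackson's product form.
\end{abstract}

\tableofcontents

\section{Introduction}

An open Jackson network \cite{jackson} is stable exactly when the load of every node is less than one. This makes it possible to plan capacities from the traffic equations alone. In applications, however, a node is often more than a queue, and the additional part may stop it.

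\medskip
\textbf{Introductory example (i): Production with inventory and rework.} A machine takes one item from a stock for every job. Some of the jobs come back after passing through other stations. While the stock is empty, arriving jobs are sent past the machine or are turned away.

\medskip
\textbf{Introductory example (ii): Early failures.} A server in a network breaks down at a rate which depends on whether it has completed a job since the last repair. While it is down, the traffic is routed past it.

\medskip
Krenzler and Daduna \cite{kd} treat isolated nodes of these kinds as \emph{loss systems in a random environment}. The environment jumps at service completions and at its own rates, and in certain states it stops both service and admission. For Poisson input of constant rate they prove that the stationary queue length distribution does not depend on the environment. This insensitivity suggests that loss systems can be used as nodes of a Jackson network without changing its stability condition. We determine to what extent this is so.

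Let $\rho_j$ be the load of node $j$ computed from the traffic equations, and let $p_j$ be the probability that a route starting at $j$ returns to $j$. Every loss node has its own finite environment, and no node routes directly to itself. A blocked node is skipped with probability $s$. Thus $s=1$ is the usual skipping rule and $s=0$ is pure loss. Our main result, Theorem~\ref{thm:main}, and Proposition~\ref{prop:pf} distinguish three cases.
\begin{itemize}
\item If no loss node lies on a cycle, loads less than one guarantee stability. For $s=1$ the queue lengths even keep Jackson's product form.
\item If loss nodes lie on cycles but no two of them communicate, the load of a loss node has to be compared with $1-sp_j$ instead of $1$. The conditions $\rho_j<1-sp_j$ at the loss nodes and $\rho_i<1$ elsewhere guarantee stability for all environments, and none of these constants can be increased.
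\item If two loss nodes communicate and $s>0$, the network can be unstable with all loads as small as we please, whatever the routing is. For $s=0$ this holds under an additional condition on the routing.
\end{itemize}

Section~\ref{sec:model} contains the model, the theorem and the proof of the sufficient condition. Section~\ref{sec:appl} shows that both introductory examples attain the critical load $1-sp_j$. It also shows that an environment can stabilize a single overloaded node, and that the critical load for this effect is $1/(1-p_j)$. Communicating loss nodes are treated in Section~\ref{sec:two}. Three auxiliary lemmata are collected in Section~\ref{sec:lem}.

\medskip
\textbf{Related work:} The product form for a single queueing-inventory system is due to Schwarz et al.\ \cite{ssdks}; see \cite{survey} for a survey of the field. Skipping, or jump-over blocking, is a classical way to preserve product form \cite{vandijk}. The closest earlier results on networks are those of Sauer and Daduna \cite{sd} on unreliable nodes, of Schwarz, Wichelhaus and Daduna \cite{swd} on a node with an inventory and load dependent lead times, and of Krenzler, Daduna and Otten \cite{kdo} on an environment which jumps when a customer leaves the network. In these papers the interaction is chosen so that a product form exists, and ergodicity follows from it. Here every service completion may move the environment of its node, and in general no stationary distribution is available. Otten et al.\ \cite{okdk} give ergodicity criteria without product form for a single node.

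Instability at loads less than one is well known for multiclass networks \cite{lk,rs,bramson}. It does not occur in generalized Jackson networks \cite{dai}. Our networks have one customer class and exponential services, and no decision in them uses a queue length. Our notion of robustness is modelled on the monotone global stability region of Dai, Hasenbein and Vande Vate \cite{dhv}, with environments in place of scheduling rules.

The tools are standard: fluid limits \cite{rs,dai}, the chain obtained by saturating one coordinate \cite{fmm}, the basic coupling of particle systems \cite{liggett}, and the output theorems of Burke \cite{burke} and Kelly \cite{kelly}.

\paragraph*{Notations and conventions:}
\begin{itemize}
\item Rates and distributions are row vectors, and $|x|$ is the sum of the entries of $x$.
\item Paths are right continuous with left limits.
\item As in \cite{kd}, $I_W$ is the diagonal matrix with ones at the working states of an environment and zeros elsewhere.
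\item When a node $j$ is singled out, the \emph{rest} is the set of all other nodes.
\end{itemize}

\part{The network and its critical loads}

\section{The exponential model}\label{sec:model}

\subsection{The network model}

There are $J$ nodes. Node $i$ has a single exponential server of rate $\mu_i>0$, an unlimited waiting room and external Poisson arrivals of rate $\lambda_i\ge0$. Put $\lambda:=\sum_i\lambda_i$. The routing matrix $r=(r(i,k))$ is substochastic with spectral radius less than one, and $r(i,i)=0$ for all $i$. We assume that the solution of the traffic equations
\[
\eta_i=\lambda_i+\sum_k\eta_k\,r(k,i)
\]
is strictly positive. The \emph{load} of node $i$ is $\rho_i:=\eta_i/\mu_i$. Let $p_j<1$ be the probability that the routing chain started at $j$ returns to $j$. A \emph{class} is a communicating class of $r$; a node on no cycle forms a class of its own.

The nodes in a given set $L$ are \emph{loss nodes}. The others are \emph{reliable}, and they always work. A loss node $j$ has an environment $Y_j$ with finite state space $K_j=K_{j,W}+K_{j,B}$, where $K_{j,W}\neq\emptyset$, a generator $V_j$ and a stochastic matrix $R_j$. The node \emph{works} if $Y_j\in K_{j,W}$ and is \emph{blocked} otherwise. The network develops as follows.

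\textbf{1)} A working node admits arrivals and serves its queue. Served customers are routed according to $r$. At a service completion of a loss node $j$, its environment jumps according to $R_j$.

\textbf{2)} A blocked node $j$ keeps its customers, but it neither serves nor admits. A customer who meets it is lost with probability $1-s$. With probability $s$ he \emph{skips} it: he is routed on at once according to $r(j,\cdot)$, without affecting $Y_j$. Here $s\in[0,1]$ is fixed. Every move is resolved with the environment states just before the move.

\textbf{3)} Independently of these events, $Y_j$ jumps with the rates $V_j$.

\medskip
With $X$ the vector of queue lengths, $Z=(X,Y)$ is a Markov process with bounded rates. As long as $X_j>0$, the environment $Y_j$ is a Markov process of its own with generator
\begin{equation}\label{eq:sat}
V_j+\mu_jI_W(R_j-I).
\end{equation}
We call a process with this generator the \emph{saturated environment}, and we require of every environment that \eqref{eq:sat} is irreducible. This requirement does not depend on $\mu_j$. Let $\alpha_j>0$ be the stationary probability of $K_{j,W}$ under \eqref{eq:sat}. The \emph{trivial} environment has one state; it turns a loss node into a reliable one.

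\begin{rem}\label{rem:clocks}
We construct $Z$ from independent Poisson clocks. Node $i$ has an arrival clock of rate $\lambda_i$ and a service clock of rate $\mu_i$. A ring of the service clock moves a customer if the node works and is not empty. Each ring carries an independent \emph{itinerary}. This is a path of the routing chain together with a skipping decision for each of its positions. For an arrival clock the path begins at $i$, and for a service clock it begins with a step out of $i$. The customer follows it until he is admitted, is lost or leaves the network.

The \emph{primitives} of a loss node $j$ are its service clock, independent marks on this clock which realize $R_j$, and the clocks which realize $V_j$. They determine the saturated environment from any starting time and state.
\end{rem}

\subsection{The stability region}

\begin{defn}
The network is \emph{stable} if there is a finite set of states whose hitting time has finite mean from every state. It is \emph{unstable} if, for some initial state, $\liminf_{t\to\infty}|X(t)|/t>0$ with positive probability.

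Fix the arrival rates, $r$, $L$ and $s$. The vector $\mu=(\mu_1,\dots,\mu_J)$ is \emph{robust} if the network is stable for all environments and all service rates $\mu'\ge\mu$.
\end{defn}

Stability and instability exclude each other. For irreducible $Z$, stability is ergodicity and instability implies transience. Robustness says that the loads belonging to $\mu$ are upper bounds which guarantee stability.

\begin{thm}\label{thm:main}
\begin{itemize}
\item[(a)] Let $s\in[0,1]$, and suppose that every class contains at most one loss node. If
\begin{equation}\label{eq:main}
\rho_i<1\quad(i\notin L),\qquad \rho_j<1-sp_j\quad(j\in L),
\end{equation}
then $\mu$ is robust. Conversely, if $\mu$ is robust, then $\rho_i<1$ for all $i$ and $\rho_j\le1-sp_j$ for all $j\in L$.
\item[(b)] Suppose that two different loss nodes $i$ and $j$ belong to the same class. If $s>0$, no $\mu$ is robust. The same holds for $s=0$ if, with positive probability, the route of an external arrival visits $i$ twice before it visits $j$ or ends.
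\end{itemize}
\end{thm}

Sufficiency in (a) is proved in Section~\ref{sec:suff}, the converse in Section~\ref{sec:unrel}, and (b) in Section~\ref{sec:two}. We first comment on the statement.

\begin{rem}
Customers pay their first visit to $j$ at the nominal rate $(1-p_j)\eta_j$. If $j$ is permanently blocked and the rest is reliable and stable, customers therefore meet $j$ at rate
\begin{equation}\label{eq:beta}
\beta_j:=\frac{(1-p_j)\eta_j}{1-sp_j}.
\end{equation}
The condition $\rho_j<1-sp_j$ is equivalent to
\begin{equation}\label{eq:equiv}
\beta_j+p_j\mu_j<\mu_j .
\end{equation}
The left side describes the worst case. By working in short spells, the node samples the stream of rate $\beta_j$, which contains repeated visits of customers who have skipped it. By working at the right moments after its own service completions, it also collects the served customers who return.
\end{rem}

\begin{rem}
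The theorem does not decide the boundary case $\rho_j=1-sp_j<1$. For $s=0$ it does not cover communicating loss nodes which fail the condition in (b). The converse in (a) allows the other servers to be fast; for fixed service rates see Proposition~\ref{prop:unrel}(b).
\end{rem}

\subsection{Steady state distribution when no loss node lies on a cycle}

\begin{prop}\label{prop:pf}
Let $s=1$, $p_j=0$ for all $j\in L$, and $\rho_i<1$ for all $i$. If $X(0)$ has the distribution $\prod_i(1-\rho_i)\rho_i^{x_i}$ and is independent of $Y(0)$, then $X(t)$ has this distribution for all $t$. If $Z$ is irreducible, it is the steady state distribution of $X$.
\end{prop}

\begin{proof}
We may take $Y(0)$ deterministic. Consider first one loss node with Poisson input of rate $\eta<\mu$, and let $\xi$ be the geometric distribution with parameter $\eta/\mu$. Write the generator as $Q_0+Q_1$, where $Q_1$ contains the rates of the output events, that is, of service completions and skips. Since $\mu\xi(n+1)=\eta\xi(n)$, every row vector $\theta$ on the environment satisfies
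\[
(\xi\otimes\theta)Q_0=\xi\otimes\theta(V-\eta I),\qquad
(\xi\otimes\theta)Q_1=\eta\,\xi\otimes\theta(I_WR+I-I_W).
\]
The matrices $e^{Vu}$ and $I_WR+I-I_W$ are stochastic. Starting from $\xi\otimes\theta$ with $\theta$ stochastic, the joint density of exactly $m$ output events in $[0,t]$ and of queue length $n$ at $t$ is therefore $\eta^me^{-\eta t}\xi(n)$. So the output on $[0,t]$ is Poisson and independent of the queue length at $t$, which has distribution $\xi$.

The exit streams of a class of reliable nodes with independent Poisson inputs have the same property \cite[Section 2.4]{kelly}. Order the classes so that routes lead only to later classes. By induction, the queue lengths at $t$ in the first $m$ classes have the stated distribution, and they are independent of the streams which leave these classes during $[0,t]$. These streams, separated by destination, are independent Poisson processes. This proves the first assertion. The second follows because $Z$ is ergodic by Theorem~\ref{thm:main}(a).
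\end{proof}

\subsection{Proof of the sufficient condition}\label{sec:suff}

Condition \eqref{eq:main} persists when $\mu$ increases. So we fix environments and rates satisfying it, and we prove stability.

\medskip
\textbf{(I) Fluid limits.} Consider a sequence of initial states with $|X(0)|=n\to\infty$. Let $D_i(t)$ count the customers who leave $i$ by service or by skipping up to time $t$, and let $U_i(t)$ count those lost at $i$. Then
\begin{equation}\label{eq:balance}
X_i(t)=X_i(0)+\lambda_it+\sum_kD_k(t)r(k,i)-D_i(t)-U_i(t)+M_i(t),
\end{equation}
where $M_i$ is a martingale with $EM_i(t)^2=O(t)$. The increments of all counters are bounded by those of a compound Poisson process which adds, at every ring, one plus the length of the itinerary. Hence the processes $n^{-1}(X,D,U)(nt)$ are tight, and their weak limits $(\bar X,\bar D,\bar U)$ are Lipschitz and satisfy \eqref{eq:balance} without $M_i$.

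We work at times $t$ where all limit processes are differentiable, and write $y,d,u$ for the derivatives of $\bar X,\bar D,\bar U$. Then
\begin{equation}\label{eq:fluid}
\bar X_i(t)=0\ \Longrightarrow\ y_i=0,\qquad\quad
i\notin L,\ \bar X_i(t)>0\ \Longrightarrow\ d_i=\mu_i .
\end{equation}

It suffices to find a constant $T$ such that every limit has $\bar X(t)=0$ for $t\ge T$. Indeed, $|X(nT)|/n$ is uniformly integrable, because $|X(nT)|$ is at most $n$ plus the number of external arrivals. So there is then an $n_0$ with $E|X(T|x|)|\le|x|/2$ for all initial states with $|x|>n_0$. Iterating this bound shows that the hitting time of the finite set $\{|x|\le n_0\}$ has mean at most $2T|x|$.

\medskip
\textbf{(II) Induction over the classes.} Order the classes so that routes lead only to later classes. Let $C$ be a class and $C^-$ the union of the earlier ones. Suppose that $\bar X$ vanishes on $C^-$ from a constant time $T_0$ on. From now on $t>T_0$.

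On $C^-$ we have $d_i\le\lambda_i+\sum_kd_kr(k,i)$, hence $d_i\le\eta_i$. The rate at which fluid enters $C$ at $i$ therefore satisfies
\[
a_i:=\lambda_i+\sum_{k\in C^-}d_kr(k,i)\ \le\ a_i^*:=\lambda_i+\sum_{k\in C^-}\eta_kr(k,i).
\]
Restrict all vectors to $C$, and let $r_C$ be the restriction of $r$. Then
\begin{equation}\label{eq:class}
y=a+dr_C-d-u,\qquad \eta=a^*+\eta r_C .
\end{equation}
Put $w:=(I-r_C)^{-1}\mathbf 1$, and choose $\varepsilon>0$ with $\mu_i\ge\eta_i+\varepsilon$ for all reliable $i$. If $C$ has no loss node, then \eqref{eq:fluid} and Lemma~\ref{lem:flow} give $yw\le-\varepsilon$ whenever $\bar X\ne0$ on $C$.

Now let $j$ be the loss node of $C$. Let $h_i$ be the probability that the routing chain started at $i\in C$ visits $j$, with $h_j=1$. The column vector $h-r_Ch$ equals $1-p_j$ at $j$ and vanishes elsewhere. If $\bar X_j(t)=0$ and $\bar X(t)\neq0$ on $C$, Lemma~\ref{lem:flow} gives $yw\le-\varepsilon$ and $yh\le0$. At all times, \eqref{eq:class} gives $yw\le a^*w$. In step (III) we show that
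\begin{equation}\label{eq:key}
\bar X_j(t)>0\quad\Longrightarrow\quad yh\le\alpha_j\bigl(\beta_j-(1-p_j)\mu_j\bigr).
\end{equation}
The right side is negative by \eqref{eq:equiv}. For a large constant $c$, the function $\bar X(t)(w+ch)$ then decreases at rate at least $\varepsilon$ while it is positive.

Since $|\bar X(T_0)|\le1+\lambda T_0$, in both cases $C$ is empty from a constant time on. This completes the induction.

\medskip
\textbf{(III) Proof of \eqref{eq:key}.} We use an auxiliary network $B$ on $C\setminus\{j\}$ which starts empty at time $nT_0$ and in which $j$ is permanently blocked. It receives a copy of every customer who enters $C$, with the remainder of his itinerary. It uses the same service clocks and itineraries as $X$. Let $N(t)$ count the moves of $B$ which meet $j$.

Because $r(j,j)=0$ and the other nodes of $C$ are reliable, a move meets $j$ at most once. Because no route leads from $C$ to $C^-$, the pair $(B,N)$ is independent of the primitives of $j$.

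Pass to a subsequence along which the scaled auxiliary processes converge as well. Their limits satisfy \eqref{eq:fluid} and \eqref{eq:class} with the same $a$ and with $\bar B_j=0$. By Lemma~\ref{lem:flow}, $\bar Bw$ does not increase, so $\bar B\equiv0$. In the auxiliary network $d_j=s\bar N'$ and $u_j=(1-s)\bar N'$. Multiplying its balance equation by $h$ gives
\[
0=ah-(1-p_j)s\bar N'-(1-s)\bar N' .
\]
Since $ah\le a^*h=(1-p_j)\eta_j$, we obtain
\begin{equation}\label{eq:N}
\bar N'\le\beta_j .
\end{equation}

Next we compare $X$ with $B$ by means of
\[
\Phi:=X_j+\sum_{i\in C\setminus\{j\}}h_i\,(X_i-B_i)^+ .
\]
There are three kinds of moves.
\begin{itemize}
\item \emph{The move is made in both networks.} Then $\Phi$ is unchanged unless the move meets $j$ while $j$ works. In that case $N$ increases by one and $\Phi$ by at most one.
\item \emph{The move is made only in $B$.} It starts at a node with $X_i=0<B_i$, and $\Phi$ does not increase.
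\item \emph{The move is made only in $X$.} It starts at $i=j$ or at a node with $B_i=0<X_i$. Let $k$ be the first node of its itinerary, and put $h_k=0$ if the move leaves $C$ at once. Then $\Phi$ increases by at most $h_k-h_i$. This includes a skip of $k=j$, since $h\le h_j$. The mean of $h_k-h_i$ is $0$ for $i\ne j$ and $p_j-1$ for $i=j$.
\end{itemize}
Let $W(v)$ indicate that $j$ works at time $v$, and let $S$ count the services of $j$. Fix rationals $T_0<t_1<t_2$, and write $\Delta$ for increments over $(nt_1,nt_2]$. Summing over the moves gives
\begin{equation}\label{eq:Phi}
\Delta\Phi\le\int_{(nt_1,nt_2]}W(v-)\,dN(v)-(1-p_j)\Delta S+\Delta M,
\end{equation}
where $M$ is a martingale and $E(\Delta M)^2=O(n)$.

For $k\in K_j$ start the saturated environment in $k$ at time $nt_1$, driven by the primitives of $j$. Let $W^k$ and $S^k$ be its working indicator and its service counter. If $X_j>0$ throughout $[nt_1,nt_2]$, then $W=W^k$ there and $\Delta S=\Delta S^k$, with $k=Y_j(nt_1)$.

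By the ergodic theorem, $\Delta S^k/n\to\alpha_j\mu_j(t_2-t_1)$ in probability. Since the saturated environment is finite and irreducible, there is a constant $c_0$ with
\[
\bigl|E\,(W^k(v)-\alpha_j)(W^k(v')-\alpha_j)\bigr|\le c_0e^{-|v-v'|/c_0}.
\]
The process $N$ is independent of $W^k$. It has unit jumps, which occur only at the points of a Poisson process. Hence, with integrals over $(nt_1,nt_2]$,
\[
E\Bigl(\int(W^k(v-)-\alpha_j)\,dN(v)\Bigr)^2\le c_0\,E\iint e^{-|v-v'|/c_0}\,dN(v)\,dN(v')=O(n).
\]
These estimates hold for each of the finitely many $k$.

Divide \eqref{eq:Phi} by $n$, and use $\bar B\equiv0$ and \eqref{eq:N}. Almost surely, for all rational intervals $[t_1,t_2]$ on which $\bar X_j$ is positive,
\[
\bigl(\bar X(t_2)-\bar X(t_1)\bigr)h\le\alpha_j\bigl(\beta_j-(1-p_j)\mu_j\bigr)(t_2-t_1).
\]
This proves \eqref{eq:key}.\qed

\section{Applications}\label{sec:appl}

In this section $j$ is the only loss node. The \emph{saturated network} is the network in which $j$ has an infinite supply of customers. Its \emph{gain} over a time interval is the number of admissions to $j$ minus the number of services of $j$. Lemmata~\ref{lem:sat} and~\ref{lem:mono} reduce instability to a positive expected gain over one block of time, started with the rest empty.

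\subsection{Unreliable servers}\label{sec:unrel}

Consider the service counter of \cite[Section 3.5]{kd}, truncated at one and without preventive maintenance. The environment has the working states $0$ and $1$ and the blocking state $b$. A service completion leads to state $1$. The server fails at rate $\nu_k$ in state $k\in\{0,1\}$, and a repair leads from $b$ to $0$ at rate $\kappa$.

\begin{prop}\label{prop:unrel}
Let $\rho_i<1$ for all $i\ne j$.
\begin{itemize}
\item[(a)] If $\rho_j>1-sp_j$ and all $\mu_i$, $i\ne j$, are large enough, then the network is unstable for suitable $\nu_0,\nu_1,\kappa>0$.
\item[(b)] Let $s=1$ and $p_j>0$, and fix all rates except $\mu_j$. There is a $\rho^*<1$ such that, whenever $\rho^*<\rho_j\le1$, the network is unstable for suitable $\nu_0,\nu_1,\kappa>0$.
\end{itemize}
\end{prop}

\begin{proof}
While $j$ is blocked, the rest is a Jackson network with throughputs at most $\eta_i$. Started empty, it converges to a stationary distribution $\pi^0$, under which moves meet $j$ at rate $\beta_j$.

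Start the saturated network in state $1$, with the rest distributed according to $\pi^0$ and with one further customer who has just been served by $j$. Let $c$ be the expected number of admissions before the failure. We claim that suitable $\nu_0$ and $\kappa$ exist if
\begin{equation}\label{eq:crit}
\beta_j+\mu_jc>\mu_j\Bigl(1+\frac{\mu_j}{\nu_1}\Bigr).
\end{equation}

Consider a working period which starts in state $0$ with the rest distributed according to $\pi^0$. Condition on its first event: a failure, a service of $j$, or a ring of one of the other clocks, whose total rate is $q:=\lambda+\sum_{i\ne j}\mu_i$. The expected gain of the period is at least
\[
\frac{\beta_j+\mu_jc}{\nu_0+\mu_j+q}-\frac{\mu_j}{\nu_0+\mu_j}\Bigl(1+\frac{\mu_j}{\nu_1}\Bigr).
\]
Under \eqref{eq:crit} this is positive for large $\nu_0$. Now take as a block one repair and the following working period, started with the rest empty. As $\kappa\to0$, the distribution of the rest at the end of the repair tends to $\pi^0$. By Fatou's lemma the expected gain of the block is positive for small $\kappa$. The claim follows from Lemma~\ref{lem:mono}(b).

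\textbf{(a)} By Lemma~\ref{lem:mono}(a), $c$ is at least the probability that the served customer returns before the failure when all other customers of the rest are deleted. For fixed $\nu_1$ this tends to $p_j$ as $\min_{i\neq j}\mu_i\to\infty$. The assumption says that $\beta_j+p_j\mu_j>\mu_j$. So \eqref{eq:crit} holds if first $\nu_1$ and then the other service rates are taken large.

\textbf{(b)} Take $\nu_1=1$. Here $\beta_j=\eta_j$, and $\pi^0$ is the product of the geometric distributions with parameters $\rho_i$. Delete each customer served later by $j$ with probability $1-\rho_j$. Then $j$ emits a Poisson stream of rate $\eta_j$. Without the further customer, the rest is now a stationary Jackson network which feeds $j$ at rate $\eta_j$.

By Lemma~\ref{lem:mono}(a), the further customer removes no admission. He adds one if the rest is otherwise empty and the first events carry him along a cycle back to $j$. This has a probability $\delta>0$ which does not depend on $\mu_j$. Hence $c\ge\eta_j+\delta$, and \eqref{eq:crit} holds if $\mu_j\delta>(\mu_j-\eta_j)(1+\mu_j)$. This is the case for $\mu_j$ close to $\eta_j$.
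\end{proof}

\begin{proof}[Proof of the converse in Theorem~\ref{thm:main}(a)]
With trivial environments we have a Jackson network, so robustness requires $\rho_i<1$ for all $i$. If $\rho_j>1-sp_j$ for some $j\in L$, give the other loss nodes trivial environments, increase the service rates of the rest, and apply Proposition~\ref{prop:unrel}(a).
\end{proof}

\subsection{Inventory models}

Now let $j$ have a lost sales inventory with base stock one, which is the $(0,1)$-policy of \cite{ssdks,kd}. Every service uses up the stock and triggers an order. The node is blocked until the order arrives. Erlang lead times give a finite environment.

In the \emph{rework loop} of length $m$, all external customers arrive at $j$. From $j$ a customer is routed out of the network with probability $1-p$. With probability $p\in(0,1)$ he passes through $m$ reliable nodes in series and returns to $j$. Thus $p_j=p$ and $\beta_j=\lambda/(1-sp)$.

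\begin{prop}\label{prop:inv}
Let $\lambda,\mu_j,p,s$ satisfy $\rho_j>1-sp$. There are $T>\varepsilon>0$ with the following property. If the $m$ reliable nodes have rate $m/T$, and the lead time is Erlang with $m$ phases and mean $T-\varepsilon$, then the rework loop is unstable for all large $m$.
\end{prop}

Instability thus occurs when the lead time is slightly shorter than the time needed for the loop. For $s=1$ and $p$ close to one, all loads in this example can be arbitrarily small.

\begin{proof}
In the saturated network consider a block of $\ell$ lead times and $\ell$ services, started with the loop empty. Let $E_1,\dots,E_\ell$ be the service times of $j$, and put $\sigma_n:=E_1+\dots+E_n$. By Lemma~\ref{lem:mono}(b) it suffices to show that the expected number of admissions in the block exceeds $\ell$.

First replace the lead times by the constant $T-\varepsilon$ and the passage times through the loop by the constant $T$. Then $j$ works during the intervals
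\[
I_n=[\,n(T-\varepsilon)+\sigma_{n-1},\ n(T-\varepsilon)+\sigma_n\,],\qquad n=1,\dots,\ell .
\]
For $n\ge2$, the customer served in $I_{n-1}$ is admitted in $I_n$ with probability $p\,P(E_n>\varepsilon)$.

Suppose that $\sigma_\ell+\ell\varepsilon<T$. Let $I_n'$ be the part of $I_n$ after time $nT+\sigma_{n-1}$. It has length $(E_n-n\varepsilon)^+$. For $1\le k<n$ the interval $I_n'-kT$ lies between $I_{n-k}$ and $I_{n-k+1}$, so $j$ is blocked there. For $0\le k<n$, an external customer who arrives in $I_n'-kT$ is therefore admitted in $I_n'$ with probability $(sp)^k$.

As $\varepsilon\to0$ and $T\to\infty$, the expected number of admissions of these two kinds tends to
\[
(\ell-1)p+\frac{\lambda}{\mu_j}\sum_{n=1}^{\ell}\sum_{k=0}^{n-1}(sp)^k=\ell\Bigl(p+\frac{\beta_j}{\mu_j}\Bigr)-O(1).
\]
Since $p+\beta_j/\mu_j>1$, we can fix $\ell$, and then $\varepsilon$ and $T$, so that the expected number exceeds $\ell$.

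Now return to the Erlang model. Use the same external arrivals, service times $E_n$, and routing and skipping decisions, and let $m\to\infty$. In the model with constant times, the block almost surely contains finitely many entries into the loop, all at different times, and no customer reaches $j$ at an endpoint of some $I_n$. By the law of large numbers, the lead times tend to $T-\varepsilon$. Likewise, a customer who is not delayed by others has passed $mv/T+o(m)$ nodes at time $v$ after his entry, uniformly in $v\le T$. So with probability tending to one no two customers meet in the loop, and the admissions are the same as in the model with constant times. Fatou's lemma finishes the proof.
\end{proof}

No environment can stabilize an overloaded loss system in isolation \cite[Proposition 4.5]{okdk}. On a cycle this is possible, and the critical load is again explicit.

\begin{prop}\label{prop:over}
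Let the routing and $s\in[0,1]$ be arbitrary, let $j$ be the only loss node, and let $\rho_i<1$ for all $i\neq j$.
\begin{itemize}
\item[(a)] If $\rho_j>1/(1-p_j)$, the network is unstable for every environment.
\item[(b)] If $\rho_j<1/(1-p_j)$, the network with base stock one and exponential-$\nu$ lead times is stable as soon as all $\mu_i$, $i\ne j$, are large enough.
\end{itemize}
\end{prop}

\begin{proof}
Put $a:=(1-p_j)\eta_j$.

\textbf{(a)} Start the saturated network with the rest empty, and delete every customer who is served by $j$ or skips $j$. The rest becomes a stable Jackson network which is independent of the saturated environment, and whose moves meet $j$ at rate $a$. By the ergodic theorem, the gain per unit of time tends to $\alpha_j(a-\mu_j)>0$. Now apply Lemmata~\ref{lem:mono}(a) and~\ref{lem:sat}.

\textbf{(b)} Let $k\in\{0,1\}$ be the stock, $Q$ the generator of $Z$, and $\gamma:=\min_{i\ne j}\mu_i$. For every node $i$ let $h_i$ be the probability that the routing chain started at $i$ visits $j$. Then $\sum_i\lambda_ih_i=a<\mu_j$. Put $H(x):=\sum_{i\ne j}h_ix_i$.

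Give each customer of the rest an independent path of the routing chain, started at his node. Let $m_1(x)$ and $m_2(x)$ be the first two moments of the total length of these paths. Then $H\le m_1$, and $m_1\ge1$ unless the rest is empty. A service in the rest lowers the total length stochastically by at least one. So it lowers $m_2$ in the mean by at least $2m_1-1\ge m_1$. Customers enter the rest at rate at most $\lambda+\mu_j$. Hence
\[
Qm_2\le C(1+m_1)-\gamma m_1,
\]
where $C$ does not depend on the service rates of the rest.

Choose $b\in(0,1)$ and $c>0$ with $2c=\min\{(1-b)\mu_j-a,\ \nu b\}$. Put
\[
f_0(x,k):=x_j+kH(x)+b(1-k).
\]
For $k=1$, services in the rest do not change $f_0$ in the mean, and $Qf_0\le a-(1-b)\mu_j1_{[x_j>0]}$. For $k=0$ we have $Qf_0=\nu(H-b)$.

Let $f:=f_0+(c/C)m_2$, and suppose that $c\gamma/C\ge\nu+a+3c$. If the rest is not empty, then $Qf\le a+c-(a+2c)m_1\le-c$. If the rest is empty and $x_j>0$, then $Qf\le-2c+c=-c$. By Foster's criterion, the hitting time of $\{x=0\}$ has mean at most $f/c$.
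\end{proof}

\part{Communicating loss nodes}

The proof of \eqref{eq:key} rests on the independence between the primitives of $j$ and the auxiliary network. A second loss node in the same class destroys this independence. It can recognize a burst of customers sent by $j$ and set its own clock accordingly. It can then hold customers back until $j$ works.

\section{Two loss nodes in one class}\label{sec:two}

We prove Theorem~\ref{thm:main}(b). Its assumptions give the following property, which is automatic for $s>0$ because $i$ lies on a cycle:
\begin{equation}\label{eq:twice}
\parbox{0.84\textwidth}{If $j$ is blocked and all other nodes work, an external arrival visits $i$ twice with positive probability.}
\end{equation}

\subsection{The environments}

The parameters are an integer $n\geq1$, an integer $m\ge\max(5,\lambda)$, a rate $\kappa\in(0,1]$, and a multiple $\gamma$ of $2nm$. Put $\delta:=1/(2nm)\le1/10$. Node $j$ gets service rate $m$, and all other nodes get service rate $\gamma$. Loss nodes other than $i$ and $j$ get trivial environments. We show that the network is unstable for suitable parameters, with $m$ and $\gamma$ as large as we please. This rules out every robust vector.

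A \emph{timer} is a component of an environment which starts at $0$ and advances by $1/\gamma$ at rate $\gamma$.

\medskip
\textbf{Environment of $j$.} In the state \emph{pause} the node is blocked. This state is left at rate $\kappa$, and an \emph{active phase} begins. The node now works until it has completed two services, and the second of these starts a timer. From then on the node works exactly when the timer lies in $[k-\delta,k+\delta)$ for some $k\in\{1,\dots,n\}$. When the timer reaches $n+\delta$, the environment returns to \emph{pause}.

\medskip
\textbf{Environment of $i$.} The node works in the three states \emph{listen}, \emph{wait} and \emph{alert}. A service completion leads from \emph{listen} to \emph{wait}. The environment moves from \emph{wait} to \emph{alert} at rate $m$, and from \emph{alert} to \emph{listen} at rate $m$. A service completion in \emph{alert} ends that state and starts a timer. For $k=1,\dots,n$ the following rules apply.
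\begin{itemize}
\item While the timer lies in $[k-1,k-\frac12)$, the node works.
\item While it lies in $[k-\frac12,k)$, the node works until its first service completion in this interval, and then for a further exponential-$\gamma$ time. After that it is blocked for the remainder of the interval.
\end{itemize}
When the timer reaches $n$, the environment returns to \emph{listen}.

\medskip
Service completions have no other effects. Restricted to their reachable states, both environments are finite and \eqref{eq:sat} is irreducible.

\subsection{The saturated network}

Give $j$ an infinite supply of customers. An active phase then has mean length at most $n+3$, and the expected number of its services is $2+m\cdot2n\delta=3$. Let $o$ be the state in which the rest is empty, $i$ is in \emph{listen} and $j$ is in \emph{pause}.

\begin{lem}\label{lem:gain}
There is a $c>0$, depending only on the arrival rates, $r$ and $s$, with the following property. For all $n$ and $m$ and all sufficiently large $\gamma$, an active phase which begins from $o$ contains at least $cn$ admissions to $j$ in expectation.
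\end{lem}

\begin{proof}
Fix $n$ and $m$, and let $\gamma\to\infty$. All $o(1)$ terms are meant in probability. The timers deviate from elapsed time by $o(1)$, uniformly on bounded intervals. The number of customers who enter the rest during the active phase is tight. As long as $i$ works, each of them leaves the rest within time $o(1)$.

Let $q>0$ be the probability that the routing chain started at $j$ visits $i$ before returning to $j$. Consider the following successive events.
\begin{itemize}
\item The first service of $j$ precedes all external arrivals, and the served customer reaches $i$. This has probability at least $q/2-o(1)$. Within time $o(1)$, node $i$ is in \emph{wait} and the rest is empty again.
\item Node $i$ moves to \emph{alert} before the next service of $j$ and the next external arrival. This has conditional probability at least $1/3-o(1)$.
\item The second service of $j$ precedes the end of \emph{alert} and the next external arrival, and the served customer reaches $i$. This has conditional probability at least $q/3-o(1)$.
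\end{itemize}
So with probability at least $q^2/18-o(1)$ the two timers start within time $o(1)$ of each other. Condition on this, and measure time from the start of the timer of $j$.

Fix $k\in\{1,\dots,n\}$. With probability tending to one, $i$ works and $j$ is blocked during $[k-0.8,\,k-0.6]$, and the rest is empty at time $k-0.6$. With probability $0.1\lambda e^{-0.7\lambda}$ there is exactly one external arrival in $[k-0.6,\,k+0.1]$, and it falls into $[k-0.4,\,k-0.3]$.

By \eqref{eq:twice}, this customer follows with positive probability a fixed route which ends with a second visit to $i$. Let this route require $\ell\ge0$ services at other nodes between the two visits. His first service at $i$ starts the exponential-$\gamma$ time. With probability $2^{-\ell-1}$ that time outlasts these $\ell$ services and ends before his second service at $i$ is completed. All of this takes time $o(1)$.

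The customer is then held at $i$ until time $k+o(1)$. With a fixed positive probability he next follows a route to $j$. He arrives there at time $k+o(1)$, when $j$ works.

The product of these probabilities has a positive lower bound $2c$ in the limit, and $c$ does not depend on $n$, $m$ or $k$. Summing over $k$ proves the lemma.
\end{proof}

\begin{lem}\label{lem:o}
Fix $n$. If $m$ is large, $\kappa$ is small and then $\gamma$ is large, the state $o$ is positive recurrent for the saturated network and has stationary probability at least $1/2$.
\end{lem}

\begin{proof}
Start in $o$. All bounds refer to expectations over $[0,t]$. At most $\kappa t$ active phases begin. So $j$ completes at most $3\kappa t$ services and spends time at most $(n+3)\kappa t$ outside \emph{pause}.

At most $(\lambda+3)t$ customers enter the rest, and routes have bounded mean length. Hence there are at most $Ct$ services in the rest, where $C$ depends only on $\lambda$ and $r$. While $i$ works and the rest is not empty, these services occur at rate at least $\gamma$. The time spent in this situation is thus at most $Ct/\gamma$. Every entrance into \emph{wait} needs a service of $i$, so the times spent in \emph{wait} and in \emph{alert} are each at most $Ct/m$.

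A visit to \emph{alert} can start the timer of $i$ only for one of three reasons.
\begin{itemize}
\item The rest is not empty when the visit begins. There are at most $mCt/\gamma$ such visits.
\item An external customer arrives during the visit. There are at most $\lambda Ct/m$ such arrivals.
\item Node $j$ completes a service during the visit. There are at most $3\kappa t$ such services.
\end{itemize}
Each run of this timer has mean length $n$. Altogether, the expected fraction of $[0,t]$ spent outside $o$ is at most
\[
(n+3)\kappa+\frac C\gamma+\frac{2C}{m}+n\Bigl(\frac{mC}{\gamma}+\frac{\lambda C}{m}+3\kappa\Bigr).
\]
For the stated choice of parameters this is at most $1/2$ for all $t$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $n>6/c$, and choose $m,\kappa,\gamma$ so that both lemmata apply. Start the saturated network in $o$, and apply the ergodic theorem. Services of $j$ occur at a long run rate of at most $3\kappa$. Active phases which begin from $o$ occur at a rate of at least $\kappa/2$. So admissions to $j$ occur at a rate of at least $cn\kappa/2>3\kappa$. By Lemma~\ref{lem:sat} the network is unstable.
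\end{proof}

\begin{example}
Let $s=0$, and let all customers arrive at node $1$. Suppose that $r(1,2),r(1,3)>0$ with $r(1,2)+r(1,3)<1$, that $r(2,1)=r(3,1)=1$, and that $L=\{1,2\}$. The route $1,3,1$ avoids node $2$, so no $\mu$ is robust. Here a blocked node discards every arrival, and the feedback probabilities may be arbitrarily small.
\end{example}

\section{Useful lemmata}\label{sec:lem}

\begin{lem}\label{lem:flow}
Let $r_C$ be a non-negative matrix on a finite set $C$, let $P\subseteq C$ and $\varepsilon>0$. Suppose that the row vectors $\eta,a^*,d,y$ satisfy
\[
\eta=a^*+\eta r_C,\qquad y\le a^*+dr_C-d,
\]
with $d_i\ge\eta_i+\varepsilon$ for $i\in P$ and $y_i=0$ for $i\notin P$. If $f\ge0$ is a column vector with $g:=f-r_Cf\ge0$, then
\[
yf\le-\varepsilon\sum_{i\in P}g_i .
\]
\end{lem}

\begin{proof}
Put $e:=(d-\eta)^+$. Then $y\le er_C-(d-\eta)$. For $i\in P$ this reads $y_i\le(er_C)_i-e_i$. For $i\notin P$ it gives $d_i-\eta_i\le(er_C)_i$. Since $(er_C)_i\ge0$, again $y_i=0\le(er_C)_i-e_i$. Hence $yf\le-eg$, and $e_i\ge\varepsilon$ on $P$.
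\end{proof}

\begin{lem}\label{lem:sat}
Let $G(t)$ be the gain over $[0,t]$ of the network saturated at $j$. If, for some initial state, $\liminf_{t\to\infty} G(t)/t>0$ almost surely, then the original network is unstable.
\end{lem}

\begin{proof}
We have $\inf_tG(t)>-\infty$ almost surely. So for a large integer $x_j$, the event that $x_j+G(t)\ge1$ for all $t$ has positive probability. Start the original network with $x_j$ customers at $j$, and otherwise in the same state and with the same clocks. On this event the two networks make the same moves, and $X_j(t)=x_j+G(t)$.
\end{proof}

\begin{lem}\label{lem:mono}
Let $j$ be the only loss node, and consider the network saturated at $j$, constructed as in Remark~\ref{rem:clocks}.
\begin{itemize}
\item[(a)] Deleting customers from the rest, at any times, does not change the services of $j$. It increases no queue length of the rest and creates no new admission to $j$.
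\item[(b)] Start with the rest empty and the environment in a state $k$. Let a block be the time until the $\ell$-th return of the environment to $k$. If the expected gain of the block is positive, then the original network is unstable.
\end{itemize}
\end{lem}

\begin{proof}
\textbf{(a)} The saturated environment and the services of $j$ depend only on the primitives of $j$. Let $x\le x'$ be two states of the rest. A ring causes the same move in both, or no move at all, or it moves a customer only in $x'$, from a node with $x_i=0<x_i'$. In each case the order is preserved, and every admission for $x$ is also one for $x'$.

\textbf{(b)} Empty the rest at the end of each block. The blocks become independent and identically distributed, with finite mean length and a finite mean number of events. By the strong law of large numbers, the gain per unit of time tends to a positive limit. By (a), the gain without deletions is at least as large. Now apply Lemma~\ref{lem:sat}.
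\end{proof}

\end{document}
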